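# A Short Proof of the Completeness-Latency Tradeoff in Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit offline broadcast scheduling with unit-size pages and one time window per request. Let $D(C)$ be the least total latency of a fractional schedule that completes a fraction $C$ of the requests. Chekuri et al. showed how to round such a schedule to one with expected completeness at least $\frac34 C$ and expected total latency at most $D(C)$. Both measures count only the requests that the algorithm chooses to capture. We give a short, self-contained proof that also lowers the latency bound to $\frac34 D(C)$. It uses a fair coin, a random bipartite matching, and one latency cutoff shared by all requests. For unimodal profit functions, the same argument gives deterministic versions of their $3/4$-approximation and their 2-speed 1-approximation.

## 1 Introduction

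A server that answers queries about changing data, such as sensor readings, can often serve many clients with one probe. Each client needs an answer before some deadline and prefers to receive it early. Since the server can make only one probe per time step, it must balance the number of queries answered, the *completeness*, against the time spent waiting, the *latency*. Chekuri, Gal, Im, Khuller, Li, McCutchen, Moseley and Raschid [4] formulated this as a broadcast scheduling problem and proved a tradeoff between the two measures [4, Theorem 7]. That theorem is the subject of this paper.

Earlier work treats the two measures separately. For minimizing the total response time when every request must be served, see [1]. Maximizing the number of requests served by their deadlines is NP-hard [3]. Gandhi, Khuller, Parthasarathy and Srinivasan [5] gave a $3/4$-approximation for it by dependent rounding. Im and Sviridenko [7] later obtained a ratio of $0.7759$ with a considerably more involved algorithm, based on a configuration LP and contention resolution.¹

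The only earlier proof of the tradeoff that we know is the one in [4], which extends the algorithm of [5]. It cuts the fractional broadcasts of each page into unit pieces at a uniformly random offset and applies dependent rounding. Each request is then captured with its own probability, determined by the overlap of an interval assigned to the request with an interval assigned to a rounded edge. Completeness is bounded by integrating over the offset. Latency is bounded by a separate calculation on the edges, which uses the structure of an optimal LP solution.

Our proof rests on two observations. First, the offsets $0$ and $\frac12$ suffice, and the factor $\frac34$ then follows from inclusion-exclusion for two sets. Second, latency needs no separate analysis of the rounding. A request has latency at most $\ell$ exactly when it is served in a certain prefix of its window, and the throughput guarantee applies to that prefix too.

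¹ The conference paper [1] announces a ratio of $5/6$, but the later paper [7] lists $3/4$ as the previous best. We use neither improvement.

### 1.1 Problem Definitions

We use the model of [4]. There are $n$ unit-size pages, time slots $1,\dots,T$, and $N\ge1$ requests, all known in advance. A schedule broadcasts at most one page per slot, and a *2-speed* schedule broadcasts at most two.

The $i$th request for page $p$ is denoted $J_{p,i}$ and has a window $\mathcal T_{p,i}=\{a_{p,i},\dots,d_{p,i}\}$. It is *satisfied* if $p$ is broadcast in its window. Its *latency* is then $t-a_{p,i}$, where $t$ is the first such broadcast. We consider three problems.

1. **Maximizing throughput (MAX-THP).** Maximize the number, or the total weight, of satisfied requests.

2. **Maximizing total profit (MAX-PFT).** Each request has a profit function $g_{p,i}(t)\ge0$ in place of a window. It earns the largest value of $g_{p,i}(t)$ over the slots in which $p$ is broadcast, or $0$ if there are none. The function is *unimodal* if it is first non-decreasing and then non-increasing. MAX-THP is a special case with unimodal profits.

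3. **Completeness-latency tradeoff.** Choose a schedule and a set of *captured* requests among those it satisfies. The completeness is the number of captured requests divided by $N$. The total latency is the sum of their latencies. Given $C\in(0,1]$, minimize the total latency subject to completeness at least $C$.

As in [4], we work with a time-indexed LP. Polynomial time means polynomial in $n$, $T$, $N$ and the bit length of the rational data. Randomized algorithms may toss coins with rational biases.

### 1.2 Outline of Results

**Completeness-Latency Tradeoff:** Suppose the LP relaxation with completeness $C$ is feasible and has optimum $D(C)$. We obtain expected completeness $\frac34C$ and expected total latency at most $\frac34D(C)$ (Theorem 3). This implies [4, Theorem 7], whose latency bound is $D(C)$. The whole proof consists of Lemma 1, which is classical, Lemma 2, and Section 4.

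**Maximizing Throughput and Profit:** For unimodal profits we obtain a deterministic $3/4$-approximation (Theorem 1) and a deterministic 2-speed 1-approximation (Theorem 2). These imply Theorems 1 and 3 of [4]. We do not revisit the other results of that paper, such as its online bounds.

**Relation to Earlier Techniques:** Cutting a fractional assignment into unit pieces and rounding it to a matching goes back to Shmoys and Tardos [8]. Its use in broadcast scheduling with a random offset, and the resulting bound of $\frac34$ per request, are due to [5]. Averaging over finitely many shifted grids is a standard device [6]. Half-unit pieces appear in the 2-speed algorithms of [3, 4], and the slicing of profit functions into level sets is from [4]. What is new here, to our knowledge, is the two-offset proof of Lemma 2 and the derivation of the latency bound from that lemma alone.

## 2 Preliminaries

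### 2.1 An LP Relaxation

The variable $y_p^{(t)}$ is the amount of page $p$ broadcast in slot $t$. The variable $x_{p,i}^{(t)}$ is the amount of $J_{p,i}$ captured in slot $t$, and is fixed to $0$ for $t\notin\mathcal T_{p,i}$. The relaxation of [4] is

$$
\begin{aligned}
D(C)=\min\quad & \sum_{p,i,t}(t-a_{p,i})\,x_{p,i}^{(t)}\\
\text{subject to}\quad & \sum_p y_p^{(t)}\le 1,\qquad y_p^{(t)}\ge0, && (1)\\
& \sum_t x_{p,i}^{(t)}\le 1,\qquad 0\le x_{p,i}^{(t)}\le y_p^{(t)}, && (2)\\
& \sum_{p,i,t}x_{p,i}^{(t)}\ge CN. && (3)
\end{aligned}
$$

For a set $S$ of slots, write $y_p(S)=\sum_{t\in S}y_p^{(t)}$. We use (2) only through non-negativity and the consequence

$$
\sum_{t\in S}x_{p,i}^{(t)}\le\min\{1,y_p(S)\}. \tag{4}
$$

### 2.2 Rounding a Fractional Matching

We need the following form of the Birkhoff–von Neumann theorem [2, 9], and we include the usual proof.

**Lemma 1** *Let $B$ be a non-negative rational matrix whose row and column sums are at most $1$. There is a distribution on matchings between rows and columns that matches row $u$ to column $v$ with probability $B_{uv}$. Its matchings and their probabilities can be listed in polynomial time.*

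**Proof:** Extend $B$ to the square matrix $\begin{pmatrix}B&\Delta\\ \Delta'&B^{\mathsf T}\end{pmatrix}$, where the non-negative diagonal matrices $\Delta,\Delta'$ make every row and column sum equal to $1$.

While all these sums have a common value $c>0$, any $k$ rows have total weight $kc$, so their positive entries meet at least $k$ columns. By Hall's theorem there is a perfect matching on positive entries. Record it with probability equal to its smallest entry, subtract that amount from each of its entries, and repeat.

Each step zeroes an entry and preserves a common denominator, so the process takes polynomial time. The recorded probabilities sum to $1$, and those of the matchings using a given entry sum to its original value. Finally, restrict the matchings to the block $B$. □

## 3 Throughput and Profit Maximization

### 3.1 Rounding with Two Offsets

The following algorithm takes any $y$ satisfying (1). It does not look at the requests. We write $|I|$ for the length of a real interval $I$.

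> **Algorithm: TWO-OFFSET-ROUND**
>
> 1. For each page $p$, lay out consecutive half-open intervals $I_{p,1},\dots,I_{p,T}$ starting at $0$, with $|I_{p,t}|=y_p^{(t)}$.
> 2. Choose $z\in\{0,\frac12\}$ by a fair coin. The *cells* are the intervals $[k-z,\,k+1-z)$ for $k=0,\dots,T$.
> 3. Form a matrix with a row $(p,W)$ for each page $p$ and cell $W$, a column for each slot $t$, and entries $|W\cap I_{p,t}|$. Draw a matching by Lemma 1. If $(p,W)$ is matched to $t$, broadcast $p$ in slot $t$.

Row $(p,W)$ sums to at most $|W|=1$, and column $t$ sums to $\sum_p y_p^{(t)}\le1$, so Lemma 1 applies. Each slot is matched at most once, so the output is a schedule. As there are only two offsets, the entire output distribution can be listed in polynomial time.

**Lemma 2** *For every page $p$ and every set $S$ of consecutive slots,*
$$\Pr[p\text{ is broadcast in }S]\ \ge\ \tfrac34\min\{1,y_p(S)\}.$$

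**Proof:** Let $r=\min\{1,y_p(S)\}$, and assume $r>0$. The union of the $I_{p,t}$ over $t\in S$ is an interval of length $y_p(S)$. Fix a subinterval $R$ of length $r$. For each offset $z$, let $W_z$ be the cell containing the midpoint of $R$. Row $(p,W_z)$ is matched to at most one slot, so

$$
\Pr[p\text{ is broadcast in }S\mid z]\ \ge\ \sum_{t\in S}|W_z\cap I_{p,t}|\ \ge\ |W_z\cap R|.
$$

The interval $H=W_0\cap W_{1/2}$ has length $\frac12$ and contains the midpoint of $R$. It either lies inside $R$ or reaches from the midpoint to an end of $R$. Since $r\le1$, in both cases

$$
|H\cap R|\ge r/2. \tag{5}
$$

The union $W_0\cup W_{1/2}$ extends $H$ by $\frac12$ on each side, so it contains $R$. Therefore

$$
|W_0\cap R|+|W_{1/2}\cap R|=|R|+|H\cap R|\ge\tfrac32r.
$$

Averaging over the two offsets proves the lemma. □

The rest of this section is not needed for the tradeoff in Section 4.

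### 3.2 Maximizing the Total Profit

For MAX-PFT, take every window to be $\{1,\dots,T\}$ and maximize $\sum_{p,i,t}g_{p,i}(t)\,x_{p,i}^{(t)}$ subject to (1) and (2). Any schedule gives a feasible solution of the same value, by assigning each request to its most profitable broadcast. Let $(x,y)$ be an optimal solution.

**Theorem 1** *MAX-PFT with non-negative unimodal profit functions has a deterministic polynomial-time $3/4$-approximation.*

**Proof:** Apply TWO-OFFSET-ROUND to $y$ and fix a request $J_{p,i}$. By unimodality, each level set $S_v=\{t:g_{p,i}(t)>v\}$ consists of consecutive slots. By Lemma 2 and (4), the expected profit of the request is

$$
\int_0^\infty\Pr[p\text{ is broadcast in }S_v]\,dv\ \ge\ \frac34\int_0^\infty\sum_{t\in S_v}x_{p,i}^{(t)}\,dv\ =\ \frac34\sum_t g_{p,i}(t)\,x_{p,i}^{(t)}.
$$

Sum over the requests, and output the most profitable schedule in the listed distribution. □

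### 3.3 A 2-Speed 1-Approximation

With two broadcasts per slot, the interval $H$ alone suffices.

**Theorem 2** *For MAX-PFT with non-negative unimodal profit functions, and hence for MAX-THP, a deterministic polynomial-time algorithm finds a 2-speed schedule whose profit is at least that of the best 1-speed schedule.*

**Proof:** Modify the rounding to use the cells $[\frac k2,\frac{k+1}2)$ for $0\le k<2T$, with no offset, and give each slot two identical columns. Row and column sums are still at most $1$, and a matching is now a 2-speed schedule.

Let $S$, $r$, $R$ and $H$ be as in the proof of Lemma 2. The interval $H$ is one of the new cells. By (5), row $(p,H)$ is matched to a slot of $S$ with probability at least $2|H\cap R|\ge r$. The proof of Theorem 1 now applies with $1$ in place of $\frac34$. □

## 4 Minimizing Latency subject to Completeness Requirements

We now prove the tradeoff.

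**Theorem 3** *Given a feasible solution $(x,y)$ of (1)–(3) with objective value $D$, a randomized polynomial-time algorithm finds a schedule and a set of captured requests with expected completeness $\frac34C$ and expected total latency at most $\frac34D$. In particular, an optimal LP solution gives expected total latency at most $\frac34D(C)$.*

Let $G(\ell)$ be the expected number of requests that TWO-OFFSET-ROUND satisfies with latency at most $\ell$, so that $G(-1)=0$. These values can be computed exactly from the listed distribution. Let $K=\frac34CN$. The algorithm captures requests in order of latency until their expected number is $K$.

> **Algorithm: LATENCY-CUTOFF**
>
> 1. Find the least integer $L\ge0$ with $G(L)\ge K$. Choose $\theta\in(0,1]$ so that $\theta\,G(L)+(1-\theta)\,G(L-1)=K$.
> 2. Draw a schedule by TWO-OFFSET-ROUND. Independently, set the cutoff to $L$ with probability $\theta$, and to $L-1$ otherwise.
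> 3. Capture every satisfied request whose latency is at most the cutoff.

**Proof of Theorem 3:** Let $F(\ell)$ be the sum of all $x_{p,i}^{(t)}$ with $t-a_{p,i}\le\ell$. Request $J_{p,i}$ is satisfied with latency at most $\ell$ exactly when $p$ is broadcast in the consecutive slots $\{t\in\mathcal T_{p,i}:t-a_{p,i}\le\ell\}$. Applying Lemma 2 and (4) to these slots and summing over the requests gives

$$
G(\ell)\ge\tfrac34F(\ell)\qquad\text{for all }\ell\ge0. \tag{6}
$$

By (3), $G(T)\ge\frac34F(T)\ge K$. Hence $L$ exists and is at most $T$. The choice of $\theta$ makes the expected number of captured requests exactly $K$.

The total latency is the sum, over integers $\ell\ge0$, of the number of captured requests with latency greater than $\ell$. This number is $0$ for $\ell\ge L$. For $\ell<L$, every satisfied request with latency at most $\ell$ is captured, so the number has expectation $K-G(\ell)$. By (6) and $K\le\frac34F(T)$,

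$$
\mathrm E[\text{total latency}]=\sum_{\ell=0}^{L-1}\bigl(K-G(\ell)\bigr)\ \le\ \frac34\sum_{\ell=0}^{T-1}\bigl(F(T)-F(\ell)\bigr)=\frac34D.
$$

The last equality holds because each $x_{p,i}^{(t)}$ is counted in exactly $t-a_{p,i}$ terms of the sum. □

## 5 Conclusions

The proof in Section 4 uses only Lemma 2 and the ability to compute $G$. Any rounding of $y$ that satisfies Lemma 2 with a constant $\rho$ in place of $\frac34$, and for which $G$ can be computed efficiently, would therefore give expected completeness $\rho C$ and expected total latency at most $\rho D(C)$.

Chekuri et al. ask whether their tradeoff can be derandomized. Some qualification is needed for this. Take two requests for different pages, with windows $\{1\}$ and $\{1,2\}$, and let $C=\frac34$. Then $D(C)\le\frac12$, but completeness at least $\frac34C$ requires capturing both requests, at total latency $1$. This example uses a non-integral value of $CN$. We do not settle the question when $CN$ is an integer.
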